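# The Computational Price of Robustness in Log-Linear Models for Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum disparity estimators for categorical data combine efficiency with resistance to contamination, and have been described as no more expensive than maximum likelihood. I determine how much robustness can be had in polynomial time, in the worst case over log-linear models. Suppose that at most a fraction $\varepsilon<1/2$ of the responses is contaminated, and that contamination inflates no cell by more than a factor $e^B$, where $B\ge1$. Without a time limit, the model can be estimated to total variation error $2.5\varepsilon$, whatever $B$ is. In polynomial time, the smallest attainable error lies within $\varepsilon$ of $\Gamma(\tau)$. Here $\tau=\varepsilon B/(1-e^{-B})$, and $\Gamma$ is an explicit function that behaves like $\tau$ near zero and increases to one. The lower bound, like all hardness results here, assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The upper bound is attained by a convex estimator that uses neither $\varepsilon$ nor $B$ and is fully efficient at a fixed regular model. The same curve is the exact polynomial-time threshold for telling a contaminated model from a wrong one. The factor $B$ remains unavoidable when only one well-identified coefficient is wanted, and a weaker bound of this kind holds with three-way fixed effects.

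KEYWORDS: Robust estimation, log-linear models, maximum bias, computational complexity
JEL CODES: C13, C18, C35, C63.

## 1 Introduction

A few inattentive respondents can ruin the maximum likelihood fit of a model for categorical data. Welz (2024), building on Lindsay (1994) and Ruckstuhl & Welsh (2001), proposes to clip the influence of cells that occur much more often than the model predicts. He argues that the resulting estimator applies to general categorical models, is efficient at the model, needs no restriction on the contamination, and costs no more than maximum likelihood. The last argument counts the cost of one evaluation of the loss. The robustness, however, is a property of the global minimizer, and the loss is not convex even when the negative log-likelihood is. It therefore remains open how robust an estimator can be if one must also be able to compute it.

This paper answers the question for log-linear models, which include multinomial logit regression and Poisson regression with fixed effects. The answer depends on the contaminated fraction $\varepsilon$ and on $B$, the logarithm of the largest factor by which a cell is inflated. They enter through $\tau=\varepsilon B/(1-e^{-B})\approx\varepsilon B$ and the function

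$$
\Gamma(\tau)=\sup_{0<s\le1}H(s,\tau/s),\qquad H(s,t)=s-\frac{se^{-t}}{1-s+se^{-t}} .\tag{1}
$$

For large samples, the worst-case total variation errors are as follows.

| Estimator | Worst-case error |
|---|---|
| Maximum likelihood | at least $\sqrt\tau/7$, for $\tau\le0.01$ |
| Convex estimator proposed here | at most $\Gamma(\tau)+\varepsilon$ |
| Any polynomial-time estimator, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | at least $\Gamma(\tau)-\varepsilon$ |
| Global minimizer of Welz's loss, with tuning constant 1 | at most $2.5\varepsilon$ |

The two middle rows are the main result. They identify the minimax bias curve of polynomial-time estimation up to an additive $\varepsilon$. Since $\Gamma(\tau)\sim\tau$ near zero, computability multiplies the bias by a factor of order $B$. Since $\Gamma(\tau)\to1$, no polynomial-time estimator has a nontrivial guarantee that is free of $B$. The estimator that attains the curve is a small modification of Welz's, and it retains full efficiency.

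I also show that $\Gamma(\tau)$ is the exact threshold for goodness-of-fit testing in polynomial time. For a single well-identified coefficient, I determine the polynomial-time bias up to a constant factor, with the exact constant in a limiting regime. These lower bounds range over arbitrary design matrices. A final result shows that dependence on $B$ cannot be avoided even in the standard three-way fixed effects model.

The minimax bias problem is due to Huber (1964). Donoho & Liu (1988) and He & Simpson (1993) show that minimum distance estimators solve it up to a constant factor when computation is free. Welz (2026) bounds the maximum bias of global minimizers of disparities. Convex fits to log frequencies have been studied by Hubert (1997), among others.

On the computational side, Bernholt (2006) proves that several particular robust estimators are NP-hard to compute. Hardt & Moitra (2013) locate a computational threshold for robust subspace recovery under the small-set expansion hypothesis. Diakonikolas et al. (2022) prove statistical query lower bounds for robustly learning product distributions and Ising models. Awasthi et al. (2022) give algorithms for generalized linear models under distributional conditions on the covariates.

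Closest to this paper are two lines of work on classification. Guruswami & Raghavendra (2009a) and Feldman et al. (2012) show that fitting a halfspace to noisy labels is NP-hard. Ben-David et al. (2012) show that the hinge loss has essentially the best error bound among convex losses. Here the comparison class consists of all polynomial-time algorithms. To my knowledge, no earlier work determines their maximum bias curve in categorical models.

Section 2 sets up the problem, Section 3 presents the estimator and the results, and Section 4 concludes. All proofs are in Appendix A.

I write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. For a function $u$ on cells, $u(A)=\sum_{z\in A}u(z)$. A density is a probability mass function, and $\mathrm{TV}(f,g)=\frac12\sum_z|f(z)-g(z)|$.

## 2 Setup and modeling framework

### 2.1 Notation and examples

Let $\mathcal Z$ be a sample space of $m$ cells. A *log-linear model* has known weights $\nu_z>0$ and design vectors $a_z\in\mathbb R^d$, and assigns the probabilities

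$$
p_z(\theta)=\frac{\nu_z\exp(a_z^\top\theta)}{\sum_{y\in\mathcal Z}\nu_y\exp(a_y^\top\theta)},\qquad\theta\in\Theta=[-K,K]^d .
$$

Hierarchical models for contingency tables have this form. So does multinomial logit regression with categorical covariates, once every covariate pattern has its own intercept.

### 2.2 Lead example: Three-way fixed effects

For a three-way table and a known covariate $w$, consider

$$
p_z(\theta)\propto\exp\big(\beta w(z)+\theta_{12}(z_1,z_2)+\theta_{13}(z_1,z_3)+\theta_{23}(z_2,z_3)\big).\tag{2}
$$

With exporters, importers and years as the three variables, this is the mean structure of the three-way gravity model (Weidner & Zylkin, 2021). With persons, items and response options, it is a polytomous Rasch model with a covariate. Usually only $\beta$ is of interest.

### 2.3 Degree and magnitude of misspecification

Observations come from $f=(1-\varepsilon_0)p(\theta_*)+\varepsilon_0h$, where $h$ is an unknown density. I say that the misspecification has *degree* at most $\varepsilon$ and *magnitude* at most $B$ if, for some $\varepsilon_0\in[0,\varepsilon]$,

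$$
1\le\frac{f(z)}{(1-\varepsilon_0)p_z(\theta_*)}\le e^B\qquad\text{for all }z\in\mathcal Z.\tag{3}
$$

Up to the factor $1-\varepsilon_0$, the ratio in (3) is the Pearson residual at the true parameter. Every $h$ has some finite magnitude, and large values are realistic. In his polychoric application, Welz (2024, Table C.2) reports fitted Pearson residuals near $10^{12}$. Throughout,

$$
\tau=\frac{\varepsilon B}{1-e^{-B}} .
$$

### 2.4 What counts as computable?

For questions of computation, $\nu_z$, $a_z$ and $K$ are rational, and $n$ denotes their total length in bits. The table is listed cell by cell, so $n\ge m$.

A *polynomial-time estimator* receives the model, draws a sample of size polynomial in $n$, and returns a rational output in time polynomial in $n$. It may randomize. The polynomials may depend on $\varepsilon$, $B$ and the desired accuracy, which are held fixed. The estimator *guarantees error $b$* on a class of problems if, on each of them, its error is at most $b$ with probability at least $2/3$. Polynomial-time tests are defined likewise, with both error probabilities at most $1/3$.

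Let $b_{\rm poly}(\varepsilon,B)$ be the infimum of the errors $\mathrm{TV}(p(\widehat\theta),p(\theta_*))$ that a polynomial-time estimator can guarantee over all log-linear models and all pairs $(\theta_*,f)$ satisfying (3).

## 3 Methodology

### 3.1 Assumptions

**Assumption Set A.**

*A.1 The model is log-linear and $\theta_*\in\Theta$. The data are $N$ independent draws from a density $f$ that satisfies (3), with $\varepsilon\in(0,1/2)$ and $B\ge1$.*

*A.2 $\mathrm{NP}\not\subseteq\mathrm{BPP}$. That is, no randomized polynomial-time algorithm decides Boolean satisfiability.*

Assumption A.2 is used only for lower bounds. The relative cell frequencies in the sample are denoted by $\widehat f_N$.

### 3.2 Maximum likelihood and the clipped disparity

For a tuning constant $c\in[1,\infty)$, the estimator of Welz (2024) minimizes $\sum_zp_z(\theta)\,\rho_W\big(\widehat f_N(z)/p_z(\theta)\big)$, where

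$$
\rho_W(x)=\begin{cases}x\log x-x+1&\text{if }x\le c,\\ x\log c-c+1&\text{if }x>c.\end{cases}
$$

This is the continuous, normalized form of the loss used in Welz (2026). Taking $c=\infty$ gives the maximum likelihood estimator (MLE).

**Proposition 1.** *Grant Assumption A.1.*

*(a) If $\tau\le0.01$, there are a three-cell model and a pair satisfying (3) for which the large-sample limit of the MLE has total variation error at least $\sqrt\tau/7$.*

*(b) If $\widehat\theta$ minimizes Welz's loss to within $1/N$, then*

$$
\mathrm{TV}\big(p(\widehat\theta),p(\theta_*)\big)\le\varepsilon+\sqrt{2\varepsilon^2+2\varepsilon\log c}+o_{\mathbb P}(1)
$$

*as $m/N\to0$, uniformly over models and over $B$.*

For $c=1$, the limiting bound is $(1+\sqrt2)\varepsilon<2.5\varepsilon$. The magnitude of the contamination thus poses no statistical difficulty.

### 3.3 Proposed estimator

Consider a cell with observed frequency $g$ and fitted value $u$. With respect to $\log u$, Welz's loss has derivative $u-g$ for $u\ge g/c$ and $-(c-1)u$ for $u<g/c$. This derivative returns to zero as $u\to0$, which destroys convexity. I propose to hold it constant once it reaches its minimum. For $c>1$ and $\kappa=1-1/c$, put

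$$
\rho(x)=\begin{cases}x\log x-x+1&\text{if }x\le c,\\ x\log c-\kappa x+\kappa x\log(x/c)&\text{if }x>c.\end{cases}
$$

I also leave the total fitted mass $\alpha$ free. The loss and the estimator are

$$
L(\theta,g)=\min_{\alpha>0}\sum_{z\in\mathcal Z}\alpha p_z(\theta)\,\rho\!\left(\frac{g(z)}{\alpha p_z(\theta)}\right),\qquad
\widehat\theta_N=\arg\min_{\theta\in\Theta}L(\theta,\widehat f_N).\tag{4}
$$

The term $u\rho(g/u)$ has derivative $\max(u-g,-\kappa g)$ with respect to $\log u$, so it is convex in $\log u$. After the normalizing constant is absorbed into $\alpha$, $\log u$ is affine in $(\log\alpha,\theta)$. Hence $L(\cdot,g)$ is convex.

Formally, the limit $\kappa\to0$ is the linear program that maximizes $\sum_zg(z)\log u(z)$ over log-linear $u\le g$. The mixture index of Rudas et al. (1994) maximizes $\sum_zu(z)$ over the same set. The proposal therefore replaces an arithmetic mean of $u/g$ by a geometric mean.

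### 3.4 Robustness and efficiency

For $\delta\in(0,1)$, define

$$
r_N=\kappa+\frac{3m}{\delta N\kappa}+\sqrt{\frac{2B\tau}{\delta N}},\qquad
R_N=r_N+\kappa e^{\tau+r_N}+\sqrt{\frac m{\delta N}},\qquad
\ell_N=\kappa(\tau+r_N-\kappa).
$$

**Theorem 1 (Robustness and efficiency).** *Grant Assumption A.1.*

*(a) With probability at least $1-\delta$, every $\widehat\theta$ that minimizes (4) to within $1/N$ satisfies*

$$
\mathrm{TV}\big(p(\widehat\theta),p(\theta_*)\big)\le\Gamma(\tau)+\varepsilon+R_N .
$$

*(b) Fix a model in which $\theta\mapsto p(\theta)$ is injective, and let $f=p(\theta_*)$ with $\theta_*$ in the interior of $\Theta$. If $\kappa\sqrt N\to\infty$, then $\widehat\theta_N$ equals the MLE with probability tending to one.*

From now on, $\kappa=N^{-1/3}$. This choice involves neither $\varepsilon$ nor $B$. It meets the condition in (b), and it gives $R_N\to0$ whenever $m/N^{2/3}\to0$.

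### 3.5 Optimality among polynomial-time estimators

**Theorem 2 (Polynomial-time minimax bias).** *Under Assumption Set A,*

$$
\Gamma(\tau)-\varepsilon\ \le\ b_{\rm poly}(\varepsilon,B)\ \le\ \Gamma(\tau)+\varepsilon .
$$

*The upper bound is attained by (4). The lower bound also covers estimators that know $\varepsilon$ and $B$ and may return points outside $\Theta$.*

For example, let $\varepsilon\to0$ with $\varepsilon B$ fixed. Then $b_{\rm poly}$ converges to $\Gamma(\varepsilon B)>0$, whereas the bound in Proposition 1(b) converges to zero. This proves the following.

**Corollary 1.** *Under Assumption A.2, there is no $c\in[1,\infty)$ for which Welz's loss can be minimized to within $1/N$, in all log-linear models, in time polynomial in $n$ and $N$.*

The idea behind the lower bound is as follows. A block of cells of total mass $s$ is underfitted by a factor $e^{-t}$. The model has nuisance parameters whose effects on the log scale average to zero over the block. They may be able to lift most of the block by $t$, at the expense of a fraction $t/B$ of it that ends up too low by a factor $e^{-B}$. If so, the data are a contamination of degree about $st/B$. If not, every fit misses the block by about $H(s,t)$. Deciding between the two cases is NP-hard, and optimizing over $s$ with $st=\tau$ gives (1).

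### 3.6 Goodness-of-fit test

Welz (2024) points out that a poor fit may mean either that the theory is wrong or that a correct theory has met a few inattentive respondents. This suggests testing

$$
\mathrm H_0:\ (3)\text{ holds for some }\theta_*\in\Theta
\qquad\text{vs.}\qquad
\mathrm H_1:\ \mathrm{TV}(f,p(\theta))\ge v\text{ for all }\theta\in\Theta .
$$

Without a time limit, the statistic $\min_\theta\mathrm{TV}(\widehat f_N,p(\theta))$ separates these hypotheses for every $v>\varepsilon$.

**Theorem 3 (Exact testing threshold).** *Let $\varepsilon\in(0,1/2)$, $B\ge1$ and $v>\varepsilon$.*

*(a) If $v>\Gamma(\tau)+R_N$, the test that rejects when $L(\widehat\theta_N,\widehat f_N)>\ell_N$ has both error probabilities at most $\delta$. Hence a polynomial-time test exists for every $v>\Gamma(\tau)$.*

*(b) If $v<\Gamma(\tau)$ and Assumption A.2 holds, no polynomial-time test works for all log-linear models.*

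### 3.7 A single coefficient

One might hope to avoid this price by estimating only one coordinate $\beta$ of $\theta$, without fitting the others. Call $\beta_*$ *identified with strength $\gamma>0$* if, for all $v\in[\varepsilon,4\tau]$ and $\theta\in\Theta$,

$$
\mathrm{TV}\big(p(\theta),p(\theta_*)\big)\le v\quad\Longrightarrow\quad|\beta-\beta_*|\le v/\gamma .\tag{5}
$$

Under (5), Welz's estimator with $c=1$ has large-sample error at most $2.5\varepsilon/\gamma$. Let $b^\beta_{\rm poly}$ be the infimum of the errors $|\widehat\beta-\beta_*|$ that a polynomial-time estimator can guarantee over all log-linear models and pairs satisfying (3) and (5).

**Theorem 4 (One coefficient).** *Grant Assumption Set A, and let $\gamma\le0.1$ and $\tau\le\gamma/10$. Then*

$$
\Big(1-3\gamma-\frac{4\tau}\gamma\Big)\frac{\tau}{2\gamma}\ \le\ b^\beta_{\rm poly}\ \le\ \frac{\tau+\varepsilon}{2\gamma}.
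$$

*In particular, $b^\beta_{\rm poly}\sim\varepsilon B/(2\gamma)$ as $B\to\infty$, $\gamma\to0$ and $\tau/\gamma\to0$.*

The upper bound is attained by the midpoint of the range of $\beta$ over a sublevel set of (4). This estimator uses $\tau$. The estimator (4) itself, which does not, guarantees twice the upper bound in large samples.

The designs behind Theorems 2–4 are built for the purpose. The next result uses only fixed effects and a binary covariate.

**Theorem 5 (Three-way fixed effects).** *Grant Assumption Set A. Consider model (2) on $J\times J\times3$ tables, with $J$ arbitrary and $w(z)\in\{-1,1\}$. Restrict attention to true parameters for which*

$$
\mathrm{TV}\big(p(\theta),p(\theta_*)\big)\ge\tfrac1{160}\min\big(|\beta-\beta_*|,1\big)\qquad\text{for all }\theta.\tag{6}
$$

*No polynomial-time estimator guarantees an error for $\beta$ below $\min(\varepsilon^2B/300,\,1/2)$.*

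On this class, Welz's estimator with $c=1$ has large-sample error at most $400\varepsilon$ when $\varepsilon<1/400$. If the magnitude is unrestricted, no polynomial-time estimator guarantees an error below $1/2$, however small $\varepsilon$ is.

### 3.8 Computational aspects

The optimal $\alpha$ in (4) solves $\sum_z\max(\alpha p_z(\theta)-g(z),-\kappa g(z))=0$. It lies in $[\kappa,2]$ and can be found by bisection, so $L$ can be evaluated to any number of bits in polynomial time. A convex function with such an evaluation routine can be minimized over a box to accuracy $1/N$ in polynomial time (Grötschel et al., 1988, Section 4.3). The estimator (4) is therefore polynomial-time, and each of its local minima is global.

## 4 Conclusion

In log-linear models, efficiency, robustness and tractability can be combined, but tractability has a price. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best worst-case bias of a polynomial-time estimator is $\Gamma(\tau)$ up to $\varepsilon$, and a convex version of the clipped disparity attains it.

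The lower bounds concern the worst case over large models. They do not make a small table hard to fit, and they say nothing about the polychoric model, which is not log-linear. The efficiency statement is pointwise, for a fixed model. For three-way fixed effects, the gap between the orders $\varepsilon^2B$ and $\varepsilon B$ remains open.

## A Proofs

### A.1 Lemmas

**Lemma A.1.** *The function $\Gamma$ is nondecreasing and 1-Lipschitz, with $\Gamma(0)=0$. Moreover, $\Gamma(\tau)/\tau\to1$ as $\tau\to0$, and $\Gamma(\tau)\to1$ as $\tau\to\infty$. If $H(s,\tau/s)>\varepsilon$, then $s>\tau/B$.*

*Proof.* Put $y=s-H(s,\tau/s)$, so that $y\le s$. The derivative of $H(s,\tau/s)$ in $\tau$ is $y(1-y)/s\in[0,1]$, and it equals $1-s$ at $\tau=0$. For $s<1$, $H(s,\tau/s)\to s$ as $\tau\to\infty$. This gives the claims about $\Gamma$. Finally, $H(s,\tau/s)\le s(1-e^{-\tau/s})$. The right side increases in $s$ and equals $\varepsilon$ at $s=\tau/B$. ∎

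**Lemma A.2.** *For any density $g$ and any $\theta$, put $T=L(\theta,g)/\kappa+\kappa$. Then $\mathrm{TV}(p(\theta),g)\le\Gamma(T)+\kappa e^T$.*

*Proof.* Let $u=\alpha p(\theta)$ with the optimal $\alpha$. The first-order condition $\sum_z\max(u-g,-\kappa g)=0$ gives $\sum_z(u-g)_+\le\kappa$.

By convexity in $\log u$, the term $u\rho(g/u)$ is at least its linear branch, which is

$$
\kappa g\log(g/u)-g\big(\kappa-(1-\kappa)\log c\big).
$$

The term is also nonnegative, and $\log c\ge\kappa$. Hence $u\rho(g/u)\ge\kappa g\log_+(g/u)-\kappa^2g$. Summing over cells gives $\sum_zg\log_+(g/u)\le T$.

Let $A=\{z:p_z(\theta)<g(z)\}$, which may be assumed nonempty, and let $s=g(A)$. Jensen's inequality gives $u(A)\ge a:=se^{-T/s}$. Also $u(A^c)\le1-s+\kappa$. Therefore

$$
\mathrm{TV}(p(\theta),g)=s-\frac{u(A)}{u(A)+u(A^c)}\le s-\frac a{a+1-s+\kappa}\le H(s,T/s)+\frac\kappa{a+1-s}.
$$

By convexity of the exponential, $a+1-s\ge e^{-T}$. ∎

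**Lemma A.3.** *For any sampling density $f$, with probability at least $1-\delta/2$, every $\theta$ with $L(\theta,\widehat f_N)\le\ell_N$ satisfies $\mathrm{TV}(p(\theta),f)\le\Gamma(\tau)+R_N$. Under Assumption A.1, with probability at least $1-\delta$, this holds and also $L(\theta_*,\widehat f_N)\le\ell_N-1/N$.*

*Proof.* The statistic $\chi^2=\sum_{f(z)>0}(\widehat f_N-f)^2/f$ has mean at most $m/N$. With probability at least $1-\delta/2$, therefore, $\chi^2\le2m/(\delta N)$ and $\mathrm{TV}(\widehat f_N,f)\le\sqrt{m/(\delta N)}$. Since $\ell_N/\kappa+\kappa=\tau+r_N$, the first claim follows from Lemmas A.1 and A.2.

For the second claim, let $u_*=(1-\varepsilon_0)p(\theta_*)$ and $r=\log(f/u_*)\in[0,B]$. Concavity gives $r\le B(1-e^{-r})/(1-e^{-B})$. As $\sum_zf(1-e^{-r})=\varepsilon_0$, it follows that $\sum_zfr\le\tau$ and $\sum_zfr^2\le B\tau$. By Chebyshev's inequality,

$$
\sum_z\widehat f_Nr\le\tau+\sqrt{2B\tau/(\delta N)}
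$$

with probability at least $1-\delta/2$.

Each term of the loss has derivative at least $-\kappa\widehat f_N(z)$ in $\log u$, and $\rho(x)\le x\log x-x+1\le(x-1)^2$. Moving $u$ from $f$ down to $u_*$ thus gives

$$
L(\theta_*,\widehat f_N)\le\chi^2+\kappa\sum_z\widehat f_Nr\le\ell_N-\frac m{\delta N}. \qquad ∎
$$

The remaining lemmas serve the lower bounds.

**Lemma A.4.** *Let $u(z)=\nu_z\exp(a_z^\top\theta_*)$, and let $g$ be a density with support $\mathcal S$. Suppose that $u\le g\le e^Bu$ on $\mathcal S$ and $u(\mathcal S)\ge1-\varepsilon$. Then some $f$ satisfies (3) and $\mathrm{TV}(f,g)\le u(\mathcal S^c)$.*

*Proof.* Take $f=(g+u\mathbb 1_{\mathcal S^c})/(1+u(\mathcal S^c))$ and $1-\varepsilon_0=u(\mathcal Z)/(1+u(\mathcal S^c))$. The ratio in (3) equals $g/u$ on $\mathcal S$ and 1 elsewhere. ∎

In the reductions below, $k$ is a large integer, at least the length of the input formulas. The models have size polynomial in $k$, the density $g$ is explicit and rational, and $u(\mathcal S^c)\le2^{1-k}$. A polynomial-size sample simulated from $g$ then has the law of a sample from $f$, up to an exponentially small error.

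I use the following consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998).

**Label cover theorem.** *For every $\zeta>0$ there are an integer $R$ and a polynomial-time algorithm with the following property. It turns a Boolean formula $F$ into a bipartite multigraph $(U,W,E)$ with a map $\pi_e:[R]\to[R]$ for each edge $e=(u,w)$. A labeling $\lambda:U\cup W\to[R]$ satisfies $e$ if $\pi_e(\lambda(w))=\lambda(u)$. If $F$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\zeta$ of the edges.*

The next proof rounds fractional labelings as in the hardness of quadratic programming (Bellare & Rogaway, 1995). Using rare coordinates to cancel a mean is akin to the moment matching of Feldman et al. (2012).

**Lemma A.5.** *Fix a rational $q\in(0,1)$, an integer $T\ge1$ and $\eta\in(0,1)$. From $F$ and $k$ one can construct, in time polynomial in $k$ and with rational coefficients,*

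- *a finite probability space $(\mathcal X,\mu)$,*
- *linear forms $\xi_x(\vartheta)$, $x\in\mathcal X$, in a parameter vector $\vartheta$, and*
- *a function $G(\vartheta)=\sum_j\omega_j\exp(b_j^\top\vartheta)$ with $\omega_j>0$ and $G(0)\le2^{-k}$,*

*such that the following hold.*

*(a) If $F$ is satisfiable and $t\in[0,T]$, there is a $\vartheta$ with entries in $[0,1]$ and $G(\vartheta)\le2^{-k}$ for which $\xi_x=t$ on a set of $\mu$-mass $1-q$, and $\xi_x=t-t/q$ on the rest.*

*(b) If $F$ is unsatisfiable, every real $\vartheta$ satisfies $\mathbb E_\mu|e^{\xi}-1|\le\eta$ or $\eta G(\vartheta)\ge\max_xe^{|\xi_x|}$.*

*Proof.* Apply the label cover theorem with $\zeta=\alpha^2$, for a constant $\alpha\in(0,1)$ chosen below. Let $\vartheta$ have an entry $\vartheta_{v,i}$ for every vertex $v$ and label $i$. A point $x$ consists of a uniform edge $(u,w)$ and a set $S\subseteq[R]$ that contains each label independently with probability $q$. Put

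$$
\xi_x(\vartheta)=T\sum_{i=1}^R\vartheta_{w,i}\Big(1-\frac{\mathbb 1\{i\in S\}}q\Big).
$$

Consider the inequalities

$$
-\vartheta_{v,i}\le0,\qquad\sum_i\vartheta_{v,i}\le1,\qquad\vartheta_{w,i}-\vartheta_{u,\pi_e(i)}\le0,
$$

for all vertices, labels and edges. Write them as $l_j^\top\vartheta\le c_j$ for $j=1,\dots,I$. Let $V=\max_j(l_j^\top\vartheta-c_j)_+$ be the largest violation. Then

$$
\|\vartheta_v\|_1\le1+3RV,\qquad|\xi_x|\le(T/q)(1+3RV).
$$

Put $V_0=\alpha/(3R)$, and choose an integer $M=O(k+\log I)$ with

$$
M\ge3RT/q+\big(T/q+\log(2^{k+1}I/\eta)\big)/V_0 .
$$

Let $b_j=Ml_j$. Let $\omega_j$ be a rational between $\frac12$ and 1 times $2^{-k}I^{-1}e^{-Mc_j}$. If $V=0$, then $G\le2^{-k}$. If $V\ge V_0$, then

$$
\eta G\ge\eta\,2^{-k-1}I^{-1}e^{MV}\ge\max_xe^{|\xi_x|}.
$$

For (a), take a labeling $\lambda$ that satisfies every edge, and put $\vartheta_{v,i}=(t/T)\mathbb 1\{i=\lambda(v)\}$. Then $V=0$, and $\xi$ has the stated distribution.

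For (b), it remains to treat $V<V_0$. In this case $\|\vartheta_v\|_1\le2$ for all $v$. Call $w$ *heavy* if $\vartheta_{w,i}\ge2\alpha$ for some $i$, and give it such a label $i$. Every edge $e=(u,w)$ then has $\vartheta_{u,\pi_e(i)}\ge\alpha$.

Give each $u$ a uniform label among the at most $2/\alpha$ labels whose entry is at least $\alpha$, and label all remaining vertices arbitrarily. An edge with heavy $w$ is satisfied with probability at least $\alpha/2$. Such edges therefore form a fraction of at most $2\alpha$.

If $w$ is not heavy, then $\|\vartheta_w\|_2^2\le\|\vartheta_w\|_\infty\|\vartheta_w\|_1\le4\alpha$. In all cases $\|\vartheta_w\|_2^2\le4$. Hence

$$
\mathbb E_\mu\xi^2=T^2(1/q-1)\,\mathbb E\|\vartheta_w\|_2^2\le12\alpha T^2/q .
$$

Since $|\xi|\le2T/q$, this gives $\mathbb E_\mu|e^\xi-1|\le e^{2T/q}(12\alpha T^2/q)^{1/2}$. The bound is at most $\eta$ for a small enough constant $\alpha$. ∎

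The terms of $G$ will be cells of the model, which I call *guard cells*. They are practically never observed, but they absorb the fitted mass when the inequalities fail.

The next lemma is the self-reduction argument of Even et al. (1984).

**Lemma A.6.** *Suppose that a randomized polynomial-time algorithm, given two formulas of which exactly one is satisfiable, names the unsatisfiable one with probability at least $0.6$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Make the error exponentially small by majority vote. Given a formula, set its first variable in both ways, discard the branch that the algorithm names, and repeat. If both branches are satisfiable, either choice is harmless. A satisfiable formula thus leads with high probability to a satisfying assignment, which can be checked. ∎

The last lemma adapts the three-query test of Håstad (2001). Integer versions of this test are due to Guruswami & Raghavendra (2009b). I need right-hand sides in $\{0,1\}$ and an explicit range for the solution.

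**Lemma A.7.** *Fix an integer $D\ge2$. From $F$ one can construct in polynomial time a list of equations $y_{v_1}+y_{v_2}+y_{v_3}=b$, with $b\in\{0,1\}$ and $v_j$ in disjoint sets $V_j$, such that the following hold.*

*(a) If $F$ is satisfiable, some integer vector $y$ satisfies a fraction at least $1-3/D$ of the equations and misses none by more than $2D^2$.*

*(b) If $F$ is unsatisfiable, then $|\mathbb E(-1)^bA_1(v_1)A_2(v_2)A_3(v_3)|\le0.1$ for all complex functions with $|A_j|\le1$. The expectation is over a uniform equation.*

*Proof.* Apply the label cover theorem with $\zeta=1/(100D)$. Draw independently and uniformly an edge $e=(u,w)$, a bit $b$, a vector $x\in\{0,\dots,D-1\}^R$ and a vector $x'\in\mathbb Z_{D^2}^R$. Let $\epsilon\in\mathbb Z_{D^2}^R$ have independent entries, each set to zero with probability $1-1/D$ and drawn uniformly otherwise. The three variables are

$$
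v_1=(u,\ x+b\mathbf 1\bmod D),\qquad v_2=(w,\ x'),\qquad v_3=(w,\ x'+x\circ\pi_e+\epsilon\bmod D^2),
$$

where $v_2$ and $v_3$ lie in separate copies. List the outcomes with multiplicities proportional to their probabilities.

For (a), take a labeling that satisfies every edge. Assign to each variable the coordinate of its vector at the label of its vertex, as a least nonnegative residue, with a minus sign on $V_3$. Put $i=\lambda(w)$ and $j=\lambda(u)$. The equation holds unless $x_j=D-1$, or $\epsilon_i\ne0$, or $x'_i+x_j\ge D^2$. Each of these events has probability at most $1/D$. The discrepancy never exceeds $D+D^2$.

For (b), averaging over $b$ replaces $(-1)^bA_1$ by

$$
P_u(x)=\tfrac12\big(A_1(u,x)-A_1(u,x+\mathbf 1\bmod D)\big).
$$

This function has mean zero. Its orthogonal Hoeffding decomposition $P_u=\sum_{S\ne\emptyset}P_{u,S}$ satisfies $\sum_S\|P_{u,S}\|_2^2\le1$.

Expand $A_2(w,\cdot)$ and $A_3(w,\cdot)$ in the characters $\chi$ of $\mathbb Z_{D^2}^R$. Put $c_w(\chi)=|\widehat A_2(w,\bar\chi)\widehat A_3(w,\chi)|$, so that $\sum_\chi c_w(\chi)\le1$. Let $|\chi|$ be the size of the support of $\chi$. The quantity in (b) is at most

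$$
\mathbb E_e\sum_\chi c_w(\chi)(1-1/D)^{|\chi|}\,\big|\mathbb E_xP_u(x)\chi(x\circ\pi_e)\big| .
$$

The function $\chi(x\circ\pi_e)$ depends only on the coordinates of $x$ in $\pi_e(\operatorname{supp}\chi)$. By Cauchy–Schwarz and $(1-1/D)^{2r}\le D/r$, the square of the last display is at most

$$
D\ \mathbb E_e\sum_{\chi\ne1}\ \sum_{\emptyset\ne S\subseteq\pi_e(\operatorname{supp}\chi)}\frac{c_w(\chi)\,\|P_{u,S}\|_2^2}{|\chi|}.
$$

Now let $u$ draw $S$ with probability $\|P_{u,S}\|_2^2$ and take its least element as label. Let $w$ draw $\chi\ne1$ with probability $c_w(\chi)$ and take a uniform label from its support. Use arbitrary labels with the remaining probability. The expectation in the display is a lower bound on the expected fraction of satisfied edges. The display is therefore at most $D\zeta=0.01$. ∎

### A.2 Proof of Proposition 1

(a) Put $\varphi=\tau/B$, $\theta_1=0.4\sqrt\tau$ and $A=B/(2\theta_1)$. Take $K=1$, $\theta_*=0$, the design $(-1,1,A)$, and

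$$
\nu=\Big(\tfrac{1-\varphi}2,\tfrac{1-\varphi}2,\varphi e^{-B}\Big),\qquad f=\Big(\tfrac{1-\varphi}2,\tfrac{1-\varphi}2,\varphi\Big).
$$

The weights sum to $1-\varepsilon$, so (3) holds. The mean of the design under $f$ is $\varphi A=1.25\sqrt\tau$. Under $p(\theta_1)$ it is at most

$$
\tanh\theta_1+\varphi Ae^{-B/2}/(1-\varphi)\le1.18\sqrt\tau .
$$

The limit of the MLE therefore exceeds $\theta_1$, and it gives the first cell probability at most $(1-\tanh\theta_1)/2$. The true probability of that cell is at least $(1-\varphi)/2$. The difference is at least $(\tanh\theta_1-\tau)/2\ge\sqrt\tau/7$.

(b) For all $x\ge0$,

$$
\tfrac12(1-x)_+^2\le\rho_W(x)\le(1-x)_+^2+(x-1)_+\log c .
$$

By the first inequality and Jensen's inequality, the loss at $\theta$ is at least $\frac12\mathrm{TV}(p(\theta),\widehat f_N)^2$.

Write $p_*=p(\theta_*)$, $u_*=(1-\varepsilon_0)p_*$ and $\Delta=\mathrm{TV}(\widehat f_N,f)$. Then $(1-\widehat f_N/p_*)_+\le\varepsilon+(u_*-\widehat f_N)_+/p_*$. Since $u_*\le\min(p_*,f)$, also $\sum_z(u_*-\widehat f_N)_+^2/p_*\le\Delta$. The loss at $\theta_*$ is thus at most

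$$
(\varepsilon+\sqrt\Delta)^2+(\varepsilon+\Delta)\log c .
$$

The claim follows from $\mathbb E\Delta\le\sqrt{m/N}$, $\mathrm{TV}(f,p_*)\le\varepsilon$ and the triangle inequality. ∎

### A.3 Proof of Theorem 1

(a) On the event of Lemma A.3, $L(\widehat\theta,\widehat f_N)\le\ell_N$. Hence $\mathrm{TV}(p(\widehat\theta),f)\le\Gamma(\tau)+R_N$. Now add $\mathrm{TV}(f,p(\theta_*))\le\varepsilon$.

(b) The model is a minimal exponential family. Its MLE $\widetilde\theta$ is therefore root-$N$ consistent, and interior with probability tending to one. All Pearson residuals at $\widetilde\theta$ equal $1+O_{\mathbb P}(N^{-1/2})$. As $c-1\ge\kappa$, they are all below $c$ with probability tending to one.

On this event, the objective in (4) coincides near $(\alpha,\theta)=(1,\widetilde\theta)$ with

$$
\alpha-1-\log\alpha+\sum_z\widehat f_N(z)\log\big(\widehat f_N(z)/p_z(\theta)\big).
$$

This function has a strict local minimum there. By convexity, that point is the unique global minimum. ∎

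### A.4 Proof of Theorems 2 and 3

The upper bound in Theorem 2 follows from Theorem 1(a) and Section 3.8, with $\delta=1/3$ and $N$ a large multiple of $m^{3/2}$. Theorem 3(a) is immediate from Lemma A.3. The slack $1/N$ in that lemma absorbs the numerical error.

For the lower bounds, fix $v$ with $\varepsilon<v<\Gamma(\tau)$. Choose a rational $s\in(0,1)$ with $H(s,\tau/s)>v$. By Lemma A.1, $\tau/(sB)<1$. Then choose $t<\tau/s$ and $\eta>0$ such that $e^{-t}$ is rational and $H(s,t)>v+\eta$. Finally, choose a rational $q$ with

$$
t/B<q<\tau/(sB).
$$

Apply Lemma A.5 with $T=\lceil t\rceil$. Define a log-linear model with parameter $\vartheta$ and $K=2$, together with a density $g$, as follows.

| Cell | Unnormalized model probability $u$ | $g$ |
|---|---|---|
| $0$ | $1-s$ | $1-s$ |
| $x\in\mathcal X$ | $s\mu(x)\exp(-t+\xi_x(\vartheta))$ | $s\mu(x)$ |
| guard $j$ | $\omega_j\exp(b_j^\top\vartheta)$ | $0$ |

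*Satisfiable case.* Take $\vartheta_*$ from Lemma A.5(a). Then $u=g$ on the support of $g$, except on a set of $g$-mass $sq$, where $g/u=e^{t/q}\le e^B$. The missing mass is

$$
sq(1-e^{-t/q})\le(\tau/B)(1-e^{-B})=\varepsilon .
$$

By Lemma A.4, $g$ is within $2^{-k}$ of a density $f$ that satisfies (3).

*Unsatisfiable case.* Let $\vartheta$ be any real vector, and let $P$ be the probability of $\mathcal X$ under $p(\vartheta)$. Under the first alternative of Lemma A.5(b), $u(\mathcal X)\le se^{-t}(1+\eta)$. Hence

$$
P\le\frac{se^{-t}}{1-s+se^{-t}}+\eta .
$$

Under the second alternative, $u(\mathcal X)\le\eta G$, so $P\le\eta$. In both cases,

$$
\mathrm{TV}(p(\vartheta),g)\ge s-P\ge H(s,t)-\eta>v .
$$

Thus $g$ satisfies $\mathrm H_1$.

A polynomial-time test, applied to a sample simulated from $g$, would therefore decide satisfiability with error probability $1/3+o(1)$. This proves Theorem 3(b).

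Suppose now that a polynomial-time estimator guarantees an error $b<\Gamma(\tau)-\varepsilon$. Take $v\in(b+\varepsilon,\Gamma(\tau))$ and run the estimator on a sample from $g$. If $F$ is satisfiable, then $\mathrm{TV}(p(\widehat\vartheta),g)\le b+\varepsilon+2^{-k}$ with probability at least $2/3-o(1)$. Otherwise, this distance exceeds $v$. It can be computed to any fixed accuracy in polynomial time, which contradicts Assumption A.2. ∎

### A.5 Proof of Theorem 4

*Upper bound.* Let $\theta^\pm$ minimize over $\Theta$, to within $1/N$, the convex function

$$
\mp\beta+(2K+1)N\big(L(\theta,\widehat f_N)-\ell_N+1/N\big)_+ .
$$

On the event of Lemma A.3, the penalty vanishes at $\theta_*$. Comparison with $\theta_*$ gives

$$
\beta^+\ge\beta_*-1/N,\qquad\beta^-\le\beta_*+1/N,\qquad L(\theta^\pm,\widehat f_N)\le\ell_N .
$$

Since $\Gamma(\tau)\le\tau$, both $p(\theta^\pm)$ lie within $v=\tau+\varepsilon+R_N$ of $p(\theta_*)$. For $N$ a large multiple of $m^{3/2}$, we have $v\le4\tau$, and (5) gives $|\beta^\pm-\beta_*|\le v/\gamma$. The midpoint $(\beta^++\beta^-)/2$ then has error at most $(v/\gamma+1/N)/2$, which is arbitrarily close to the stated bound.

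*Lower bound.* Choose a rational $s$ slightly above $\gamma/(1-3\gamma)+4\tau$, so that $s\le0.19$. Choose $t$ slightly below $\tau/(2s)$ with $e^{-t}$ rational, and a rational $q\in(2t/B,\ \tau/(sB))$. Apply Lemma A.5, with $T=1$ and $\eta=\varepsilon/2$, to two formulas $F_+$ and $F_-$.

The model has parameter $(\beta,\vartheta_+,\vartheta_-)$ and $K=2$. It consists of both sets of guard cells, on which $g=0$, and of the following cells.

| Cell | Unnormalized model probability $u$ | $g$ |
|---|---|---|
| $0$ | $1-2s$ | $1-2s$ |
| $x\in\mathcal X_\pm$ | $s\mu_\pm(x)\exp(-t\pm\beta+\xi_x(\vartheta_\pm))$ | $s\mu_\pm(x)$ |

Suppose that $F_+$ is unsatisfiable and $F_-$ is satisfiable. Take $\beta_*=t$ and $\vartheta_+=0$, and take $\vartheta_-$ from Lemma A.5(a) with $2t$ in place of $t$. As in Section A.4, the ratio $g/u$ is either 1 or $e^{2t/q}\le e^B$ on the support of $g$. The missing mass $sq(1-e^{-2t/q})$ is a constant in $(0,\varepsilon]$. Hence Lemma A.4 applies.

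For large $k$, the total mass of $u$ is at most one. The true probabilities of $\mathcal X_+$ and of cell 0 are then at least $s$ and $1-2s$.

To verify (5), let $p(\theta)$ be within $v\in[\varepsilon,4\tau]$ of $p(\theta_*)$. Then $p_0(\theta)\ge1-2s-4\tau>1/2$, which forces $G_+(\vartheta_+)<1$. The first alternative of Lemma A.5(b) must therefore hold, so $|\log\mathbb E_{\mu_+}e^\xi|\le2\eta\le v$.

Between $\theta_*$ and $\theta$, the log odds of $\mathcal X_+$ against cell 0 change by $\beta-t+\log\mathbb E_{\mu_+}e^\xi$. Each of the two probabilities changes by at most $v$. Therefore

$$
|\beta-t|\le\frac v{s-4\tau}+\frac v{1-2s-4\tau}+v\le v\Big(\frac1\gamma-3\Big)+2v+v=\frac v\gamma .
$$

If the roles of the formulas are reversed, the same argument gives $\beta_*=-t$. An estimator with error below $t$ recovers the sign of $\beta_*$, and so names the unsatisfiable formula. By Lemma A.6, $b^\beta_{\rm poly}\ge t$. Finally, let $s$ and $t$ tend to their limits and use

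$$
\big((1-3\gamma)^{-1}+4\tau/\gamma\big)^{-1}\ge1-3\gamma-4\tau/\gamma . \qquad ∎
$$

### A.6 Proof of Theorem 5

Fix $t>0$ with $e^t$ rational and $t<\min(\varepsilon^2B/300,\,1/2)$. Put $D=\lceil2/\varepsilon\rceil\le2.5/\varepsilon$. Apply Lemma A.7 to formulas $F_+$ and $F_-$, using disjoint variables. Repeat equations so that both lists $\mathcal E_\pm$ have the same length $Q$, and write $\sigma_e=(-1)^b$ for equation $e$.

*The table.* The levels of $z_1$ are the entries of the two lists. The levels of $z_2$ are the variables, and the levels of $z_3$ are the residues modulo 3. Add unused levels to obtain a $J\times J\times3$ table. Equation $e$, with variables $v_1,v_2,v_3$, owns the six cells $(e,v_j,j+i)$ for $j\in\{1,2,3\}$ and $i\in\{0,1\}$. On these cells put

$$
w=\sigma_e(-1)^i,\qquad g=\frac{\exp(\pm tw)}{12Q\cosh t}\quad\text{for }e\in\mathcal E_\pm .
$$

Elsewhere put $w=1$ and $g=0$. Every equation has $g$-mass $1/(2Q)$.

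For a function $\psi$ on the table, let

$$
\Lambda_e(\psi)=\sum_{j,i}(-1)^i\psi(e,v_j,j+i).
$$

Then $\Lambda_e(w)=6\sigma_e$. The six cells of $e$ are the edges of a six-cycle between levels of $z_2$ and levels of $z_3$. On them, the functions $\theta_{12}(e,\cdot)+\theta_{13}(e,\cdot)$ are exactly those with $\Lambda_e=0$. These parameters are not shared with any other equation. Also,

$$
\Lambda_e(\theta_{23})=\sum_j\big(\theta_{23}(v_j,j)-\theta_{23}(v_j,j+1)\big)
$$

is an arbitrary sum of functions of $v_1$, $v_2$ and $v_3$.

*The true parameter.* Suppose that $F_+$ is unsatisfiable and $F_-$ is satisfiable. Take $\beta_*=t$, and let $u$ be the unnormalized probabilities. On the cells of $\mathcal E_+$, a constant $\theta_{12}$ gives $u=g$.

On $\mathcal E_-$ we have $\Lambda_e(\log g-tw)=-12t(1-2b)$. With $y$ from Lemma A.7(a), choose $\theta_{23}$ so that

$$
\Lambda_e(\theta_{23})=-12t\Big(1-2\sum_jy_{v_j}\Big).
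$$

By the choice of $\theta_{12}$ and $\theta_{13}$, the residual $\log(g/u)$ on the cells of $e$ can then be made any function with $\Lambda_e=24t(b-\sum_jy_{v_j})$. Take it to be nonnegative and supported on a single cell of the appropriate parity $i$. It vanishes for satisfied equations and is otherwise at most $48tD^2\le B$. The missing mass is at most $3/(2D)\le\varepsilon$.

A cell lies outside the support of $g$ only if $z_2$ does not occur in equation $z_1$, or if $z_3$ is not one of the two levels used by variable $z_2$. Set $\theta_{12}=-M$ in the first case and $\theta_{23}=-M$ in the second. All other effects are $O(D^2+\log Q)$. A value $M=K$ that is polynomial in $k$ thus makes the mass outside the support at most $2^{-k}$. Lemma A.4 applies.

*Identification.* Let $\theta$ have $\beta\ne t$, and put $\psi=\log(p(\theta_*)/p(\theta))$. For $e\in\mathcal E_+$,

$$
\Lambda_e(\psi)=6(t-\beta)\sigma_e+S_e ,
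$$

where $S_e$ is a sum of functions of $v_1$, $v_2$ and $v_3$. With $\omega=\pi/(12(t-\beta))$, this gives $e^{\mathrm i\omega\Lambda_e(\psi)}=\mathrm i\sigma_ee^{\mathrm i\omega S_e}$. By Lemma A.7(b), $\mathbb E\cos(\omega\Lambda_e(\psi))\le0.1$.

The cosine exceeds $0.7$ whenever $|\Lambda_e(\psi)|\le3|t-\beta|$. Hence at least a third of the equations in $\mathcal E_+$ have $|\Lambda_e(\psi)|>3|t-\beta|$. Summing over the six cells of such an equation,

$$
\sum|1-e^{-\psi}|\ge\sum\big(1-e^{-|\psi|}\big)\ge1-e^{-3|t-\beta|}\ge0.95\min(|t-\beta|,1).
$$

Since $t\le1/2$, each of these cells has true probability at least $1/(24Q)$ for large $k$. Therefore

$$
\mathrm{TV}\big(p(\theta),p(\theta_*)\big)\ge\frac12\cdot\frac Q3\cdot\frac{0.95}{24Q}\min(|t-\beta|,1),
$$

which implies (6).

If the roles of the formulas are reversed, then $\beta_*=-t$. An estimator with error below $t$ would name the unsatisfiable formula, contrary to Lemma A.6 and Assumption A.2. Since $t$ may be arbitrarily close to $\min(\varepsilon^2B/300,\,1/2)$, the theorem follows. ∎
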